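\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathptmx,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{The Domain of an Optimal Plain Decompressor May Contain No Optimal Uniquely Decodable Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M.~Andreev, I.~Razenshteyn and A.~Shen constructed an optimal plain decompressor whose domain contains no domain of an optimal prefix-free decompressor. We ask whether the obstruction disappears when arbitrary uniquely decodable codes are allowed. It does not: for every $\varepsilon>0$, some optimal plain decompressor halts on at least a fraction $1-\varepsilon$ of the strings of each length, and yet its domain contains no domain of an optimal uniquely decodable decompressor. We also show that the relaxation is a real one: the domain of an optimal uniquely decodable decompressor may contain neither an optimal prefix-free domain nor an optimal suffix-free one.
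\end{abstract}

\section{Introduction}

A \emph{decompressor} is a computable partial function $D$ from binary strings to binary strings. The elements of its domain are its \emph{programs}, and
$$
C_D(x)=\min\{\,|p| : D(p)=x\,\}.
$$
A decompressor is an \emph{optimal plain} one if $C_D$ is minimal, up to an additive constant, among all decompressors. Minimizing only over decompressors with prefix-free domains, we get \emph{optimal prefix-free} decompressors and prefix complexity $K(x)$. Recall that $K(x)\le-\log_2q(x)+O(1)$ for every lower semicomputable $q\ge0$ with $\sum_xq(x)\le1$; see~\cite{notes}.

Prefix-free programs can be concatenated without separators. The exact condition for this is weaker: $D$ is \emph{uniquely decodable} if no string can be cut into its programs in two ways. Such a $D$ satisfies $\sum_x2^{-C_D(x)}\le1$ by McMillan's inequality~\cite{mcmillan}, so $K(x)\le C_D(x)+O(1)$. Hence a uniquely decodable decompressor is \emph{optimal} in its class exactly when $C_D(x)\le K(x)+O(1)$. The same holds for decompressors with suffix-free domains.

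Calude, Nies, Staiger and Stephan~\cite{cnss} asked whether an optimal prefix-free domain can be found inside the domain of each optimal plain decompressor. Andreev, Razenshteyn and Shen~\cite{ars} showed that it cannot. They built a decidable set that has at least a third of the strings of each length and contains no optimal prefix-free domain, and they noted that their argument works for fractions up to $1/2$.

Their obstruction, however, depends on the direction of reading. Membership in their set can be made to depend only on the length and the first half of a string, and then the set does contain an optimal \emph{suffix-free} domain (see Section~\ref{sec:second}). This suggests a question that does not seem to have been considered. Is there always room for \emph{some} optimal uniquely decodable decompressor, however complicated its parsing may be? The answer is no. One cannot even ensure that a concatenation determines the \emph{number} of programs in it.

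\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is an optimal plain decompressor whose domain $S$ contains at least a fraction $1-\varepsilon$ of the strings of each length and contains no domain of an optimal uniquely decodable decompressor.

Moreover, let $D$ be any decompressor with domain inside $S$ such that $C_D(x)\le K(x)+O(1)$. Then $p_1\ldots p_k=q_1\ldots q_m$ for some programs $p_i,q_j$ of $D$ and some $k\ne m$.
\end{theorem}

A set of strings that admits no such equality is called \emph{numerically decipherable}~\cite{wh}. Here $\varepsilon$ cannot be replaced by a function tending to zero, since an optimal plain decompressor diverges on a positive fraction of its inputs (see~\cite[Theorem 3.1(a)]{bds}).

One might hope to reduce the question to the prefix-free case and its mirror image, by extracting a one-sided code from a uniquely decodable one. Our second result shows that such an extraction is not always possible.

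\begin{theorem}\label{thm:second}
There is an optimal uniquely decodable decompressor whose domain contains neither the domain of an optimal prefix-free decompressor nor the domain of an optimal suffix-free one.
\end{theorem}

As in~\cite{ars}, plain decompressors can be removed from the problem at once. We construct a decidable set $A$ whose share of the $n$-bit strings tends to $1$ and which has the property claimed for $S$ in the second part of Theorem~\ref{thm:main}, even after finitely many strings are added. Given $\varepsilon\in(0,1)$, add finitely many strings so that this share is always at least $1-\varepsilon/2$, and take $k$ with $2^{-k}\le\varepsilon/2$. For each $n$, let the first $2^n$ strings of length $n+k$ in the set imitate the $n$-bit inputs of some optimal plain decompressor. Map the remaining elements of the set to the empty string. The resulting decompressor satisfies Theorem~\ref{thm:main}.

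Counting alone cannot give such a set. Suppose that a set has a third of the strings of each length. Going through all $x$ in order of increasing $K(x)$, we can greedily choose pairwise incomparable strings of lengths $K(x)+2$ in it. So the proof has to use the fact that programs are enumerated. We follow~\cite{ars} in presenting it as a game, in which Alice requests programs of given lengths, and in building $A$ from all possible restrictions of a certain kind.

The new difficulty is that a short program may now be both a prefix and a suffix of many longer ones. Earlier programs no longer block any vertex of the tree, and we need another source of contradiction. It involves programs of three very different lengths. Let $w,w'$ be short programs, and let $W_0,\ldots,W_r$ be random medium programs of equal length that begin with $w$ and end with $w'$. Consider the string
$$
W_0W_1\ldots W_r\;y\;W_0W_1\ldots W_r
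$$
with a long random $y$. For each $j=1,\ldots,r$, cut off $W_0\ldots W_{j-1}w$ on the left and $w'W_j\ldots W_r$ on the right. All $r$ remainders have the same length. If each is a program with probability greater than $1/r$, then sometimes two of them are programs, and the string has two parsings. To arrange this, Alice requests the long programs first. She then plays only at scales where the set of long programs has almost no structure.

\section{Construction}

\subsection*{The main lemma}

By the reduction above, Theorem~\ref{thm:main} follows from this statement.

\begin{lemma}\label{lem:main}
There is a decidable set $A$ of strings such that:

\textup{(1)}~the fraction of $n$-bit strings that belong to $A$ tends to $1$;

\textup{(2)}~if $C_D(x)\le K(x)+O(1)$ and all but finitely many programs of the decompressor $D$ belong to $A$, then the domain of $D$ is not numerically decipherable.
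\end{lemma}

\subsection*{Cells}

We look at both ends of a string simultaneously. Consider the space of pairs $(\xi,\zeta)$, where $\xi$ is a binary sequence infinite to the right and $\zeta$ is one infinite to the left, with the uniform measure~$\mu$. For $t$-bit strings $a,b$, the \emph{$t$-cell} $[a,b]$ consists of the pairs in which $\xi$ begins with $a$ and $\zeta$ ends with~$b$. The \emph{$t$-cell of a string} of length at least $2t$ is given by its first $t$ bits and its last $t$ bits.

The \emph{density} of a set $P\subset\{0,1\}^n$ is $2^{-n}\#P$. For $t\le n/2$, let $P_t$ be the function whose value on each $t$-cell is the fraction of elements of $P$ among the $n$-bit strings with that $t$-cell. The cell is \emph{occupied} by $P$ if this value is positive. Similarly, if $U$ is a finite union of cells, the value of $U_t$ on a $t$-cell is the relative measure of $U$ in that cell.

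Let $f$ be a set of either kind. The functions $f_t$ take values in $[0,1]$, and for $t\le T$ we get $f_t$ by averaging $f_T$ over $t$-cells. Hence $\|f_T-f_t\|_2^2=\|f_T\|_2^2-\|f_t\|_2^2$. Call $f$ \emph{$\gamma$-flat on $[t,T]$} if $\|f_T-f_t\|_2\le\gamma$. The identity has two consequences.

\begin{itemize}
\item[(F1)] If $f$ is $\gamma$-flat on an interval, it is $\gamma$-flat on each subinterval $[t',t'']$. In particular, $\|f_{t''}-f_{t'}\|_1\le\gamma$.
\item[(F2)] Given at most $k$ sets and $k\gamma^{-2}$ intervals with disjoint interiors, one of these intervals makes all the sets $\gamma$-flat. Indeed, the squared increments, summed over all sets and intervals, total at most $k$.
\end{itemize}

Fact (F2) is the energy increment argument familiar from Szemer\'edi's regularity lemma~\cite{szemeredi}. The next lemma is a weak form of a matrix inequality of Atkinson, Watterson and Moran~\cite{awm}.

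\begin{lemma}\label{lem:product}
Let $P\subset\{0,1\}^m$ have density at least $\rho>0$, and let $2t\le m$. Choose $x,x'\in P$ uniformly and independently. With probability at least $\rho/27$, the cell given by the first $t$ bits of $x$ and the last $t$ bits of $x'$ is occupied by $P$.
\end{lemma}

\begin{proof}
We may assume that the density equals $\rho$. View $P_t$ as a matrix with row averages $g(a)$ and column averages $g'(b)$. The cell $[a,b]$ is chosen with probability $4^{-t}g(a)g'(b)/\rho^2$. The rows with $g(a)<\rho/3$ contribute at most $\rho/3$ to the mean of $P_t$, and so do the columns with $g'(b)<\rho/3$. Thus the occupied cells outside these rows and columns have measure at least $\rho/3$. On them $g(a)g'(b)/\rho^2\ge1/9$.
\end{proof}

\subsection*{Constructing $A$}

For each $c=1,2,\ldots$ we prepare finitely many levels (lengths) for \emph{game $c$}. Its parameters are
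$$
\varepsilon=2^{-c},\qquad R=4/\varepsilon,\qquad \alpha=2^{-3c-8},\qquad \delta=\alpha/R^2,\qquad \gamma_0=\alpha^2\delta/32 .
$$
Let $t_0$ be the least integer that exceeds all levels used in the earlier games and satisfies $2^{-t_0}\le\delta/256$.

Suppose that $s=t_i$ is defined. To every union $F$ of $s$-cells with $\mu(F)\le\varepsilon$ we assign a \emph{block} of $3s$ consecutive levels. These blocks are placed one after another, starting at level $2s+1$, and are said to have \emph{resolution} $s$. In the block assigned to $F$, the strings whose $s$-cell lies in $F$ are \emph{prohibited}. Let $t_{i+1}$ be $2^{10s}$ times the last level of these blocks.

Only a finite part of this sequence of blocks will be used. Put
$$
\gamma(\ell)=2^{-12\ell\cdot2^{9\ell}},\qquad \varphi(i)=i+2R\,\gamma(t_i)^{-2}.
$$
Let $\psi$ be the $R$th iterate of $\varphi$, and obtain $N$ by applying $\psi$ to zero $\gamma_0^{-2}$ times. Game $c$ uses the blocks of resolutions $t_0,\ldots,t_N$.

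The set $A$ consists of all strings that are not prohibited in a block used by some game. It is decidable. Each game uses finitely many levels, and game $c$ prohibits at most a fraction $2^{-c}$ of each of them. This gives property~(1).

\subsection*{Requests}

Fix $D$ as in~(2), and let $X$ be its domain. In game $c$, Alice makes \emph{requests}. A request consists of a block, of some resolution $s$, and a \emph{weight} $\beta$, which is a power of two with $2^{-3s}\le\beta\le\alpha$. She then enumerates $X$ until she sees a \emph{reply}: a set $P\subset X\cap A$ of density at least $\beta$, all of whose strings have the same length, belonging to the requested block.

\begin{lemma}\label{lem:requests}
Suppose that Alice's strategy is computable uniformly in $c$ and that the weights of her requests in game $c$ total at most $2^{-2c-2}$. Then, for all large $c$, every request gets a reply.
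\end{lemma}

\begin{proof}
We define a lower semicomputable function $q$, initially zero. Suppose that a request of weight $\beta$ is made in game $c$ for a block of resolution $s$ and last level $n$. We then add $2^{c-n}$ to $q(x)$ for each of the $4\beta2^n$ strings $x$ of length $\log_2(4\beta2^n)$. Game $c$ contributes at most $2^{-c}$ in total, so $\sum_xq(x)\le1$.

These strings therefore satisfy $C_D(x)\le n-c+O(1)$, with a constant independent of $c$ and of the request. For large $c$ it follows that $X$ has at least $4\beta2^n$ elements of length at most $n$. Fewer than $2^{n-3s+1}\le2\beta2^n$ of them lie below the block. If $X$ had density less than $\beta$ at each level of the block, then the block would also contribute fewer than $2\beta2^n$. So $X$ has density at least $\beta$ at one of these levels. For large $c$, all its elements at that level belong to $A$.
\end{proof}

\subsection*{Winning case}

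Here is the precise form of the argument from the introduction. The separators $z,z'$ serve only to make the numbers of factors different.

\begin{lemma}\label{lem:win}
Let $\ell\ge1$ be an integer, $\lambda=2^{-\ell}$ and $r=\lambda^{-9}$. Let $z,z'$ be strings of equal length at most $\ell$ that are products of $k$ and $k'$ elements of $X$, where $k\ne k'$. Suppose that $X$ contains strings $w,w'$ of length at most $\ell$, a set $Z\subset\{0,1\}^n$, and a set $wMw'$, where $M\subset\{0,1\}^m$ has density at least $\lambda^8$. Suppose also that, for some $t$ and $T$,
\begin{itemize}
\item $2t\le m$ and $(r+1)(m+3\ell)\le T\le n/2$;
\item $Z$ is $\gamma(\ell)$-flat on $[t,T]$;
\item $Z_t\ge64\lambda$ on every $t$-cell occupied by $M$.
\end{itemize}
Then $X$ is not numerically decipherable.
\end{lemma}

\begin{proof}
Choose $x_0,\ldots,x_r\in M$ uniformly and independently, and put $W_i=wx_iw'$. Let $y$ be an independent uniformly random string, whose length is fixed below. Consider
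$$
W_0\,z\,W_1\,z\ldots z\,W_r\;\;y\;\;W_0\,z'\,W_1\,z'\ldots z'\,W_r .
$$
For $j=1,\ldots,r$, write this string as
$$
(W_0\,z\ldots W_{j-1}\,z\,w)\;Y_j\;(w'\,z'\,W_j\ldots z'\,W_r),
$$
where
$$
Y_j=(x_j\,w'\,z\,W_{j+1}\ldots z\,W_r)\;y\;(W_0\,z'\ldots W_{j-2}\,z'\,w\,x_{j-1}).
$$
Apart from $y$, the string $Y_j$ contains each $x_i$ exactly once, $r$ copies of each of $w$ and $w'$, and $r-1$ separators. The total length of these pieces does not depend on $j$ and is at most $T$. Choose the length of $y$ so that $|Y_j|=n$.

All bits of $Y_j$ outside its first $T$ and last $T$ positions come from $y$. Hence $\Pr[Y_j\in Z]$ is the expected value of $Z_T$ on the $T$-cell of $Y_j$.

Since no $x_i$ is repeated, $Y_j$ is uniformly distributed on a set of density at least $\lambda^{8(r+1)}\lambda^{3r}=\lambda^{11r+8}$. So the probability of each $T$-cell is at most $\lambda^{-11r-8}$ times its measure. By (F1), replacing $Z_T$ with $Z_t$ changes the expected value by at most
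$$
\lambda^{-11r-8}\gamma(\ell)=\lambda^{r-8}\le\lambda^9 .
$$
The $t$-cell of $Y_j$ is given by the beginning of $x_j$ and the end of $x_{j-1}$. By Lemma~\ref{lem:product}, it is occupied by $M$ with probability at least $\lambda^8/27$. Therefore
$$
\Pr[Y_j\in Z]\ge64\lambda\cdot\lambda^8/27-\lambda^9>\lambda^9=1/r .
$$
So for some outcome there are two values of $j$ with $Y_j\in Z$. Each gives a factorization of our string into $r+4+jk+(r+1-j)k'$ elements of $X$, and these two numbers differ.
\end{proof}

\subsection*{Alice's strategy}

Alice opens game $c$ with a request of weight $\alpha$ for the block of resolution $t_N$ assigned to $F=\varnothing$. Let $Z\subset\{0,1\}^n$ be the reply, so $n>2t_N$. By (F2) and the choice of $N$, she can find $p$ with $\psi(p)\le N$ such that $Z$ is $\gamma_0$-flat on
$$
[h,H]=[t_p,t_{\psi(p)}].
$$
For $j=0,\ldots,R$ put $\ell_j=t_{\varphi^{R-j}(p)}$, where the exponent denotes iteration. Thus
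$$
H=\ell_0>\ell_1>\ldots>\ell_R=h.
$$

The rest of the game has at most $R$ \emph{stages}, which use shorter and shorter strings. Stage $j$, if completed, produces a finite union of cells $U_j$.

At the start of stage $j$, Alice finds a \emph{window} $[t_{i-1},t_{i+1}]\subset[\ell_j,\ell_{j-1}]$ on which $Z,U_1,\ldots,U_{j-1}$ are all $\gamma(\ell_j)$-flat. It exists by (F2) and the definition of $\varphi$. She sets
$$
s_j=t_i,\qquad \lambda_j=2^{-\ell_j},\qquad \beta_j=4\alpha\lambda_j^2 .
$$
Note that $\lambda_j\le\delta/256$ and $\beta_j\ge\lambda_j^3$. Let $V_j$ be the union of the $s_j$-cells in which some $U_k$ with $k<j$ has relative measure at least $\delta$.

Starting with $U_j=\varnothing$, she repeats the following steps.

\begin{enumerate}
\item Let $\Gamma_j$ be the union of the $\ell_j$-cells in which $U_j$ has relative measure at least $\alpha$. Put $F=(U_j\cup\Gamma_j)\setminus V_j$. If $\mu(F)>\varepsilon$, the stage is completed.

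\item Otherwise, request the block of resolution $s_j$ assigned to $F$, with weight $\beta_j$. Let $P$ be the reply. Its \emph{core} is the union of the $s_j$-cells on which $P_{s_j}\ge\beta_j/2$. The core has measure at least $\beta_j/2$ and is disjoint from $F$.

\item If the core meets $V_j$ in measure at least $\beta_j/4$, declare a \emph{collision} and end the game. Otherwise, take $s_j$-cells of the core outside $V_j$, of total measure exactly $\beta_j/4$, and add them to $U_j$.
\end{enumerate}

The choice in step~3 is possible because $\beta_j/4$ is a multiple of $4^{-s_j}$. The added cells avoid both $F$ and $V_j$, so they avoid $U_j\cup\Gamma_j$. Their total measure is $\alpha$ times the measure of one $\ell_j$-cell. Hence the relative measure of $U_j$ in every $\ell_j$-cell stays below $2\alpha$.

It follows that stage $j$ has fewer than $2\lambda_j^{-2}$ additions. It therefore has at most $2\lambda_j^{-2}$ requests, of total weight at most $8\alpha$. The weights in the whole game total at most $(8R+1)\alpha\le2^{-2c-2}$, so Lemma~\ref{lem:requests} applies.

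Since $X$ is infinite, it contains nonempty strings $u,v$ of different lengths. Put $z=u^{|v|}$ and $z'=v^{|u|}$. From now on, fix $c$ so large that every request gets a reply and $|z|=|z'|\le t_0$.

\subsection*{Why a collision occurs}

Suppose that all $R$ stages are completed, and consider the final sets $U_j$ and $\Gamma_j$. We have $\mu(U_j\setminus\Gamma_j)\le\alpha$, so the condition in step~1 gives
$$
\mu(\Gamma_j\setminus V_j)>\varepsilon-\alpha\ge2/R .
$$
Let $k<j$. An $s_j$-cell outside $V_j$ is a union of $\ell_k$-cells, and $U_k$ has relative measure less than $\delta$ in it. So $\Gamma_k$ has relative measure less than $\delta/\alpha$ in it. Thus $\mu(\Gamma_k\setminus V_j)\le1/R^2$, and
$$
\mu\bigl(\Gamma_j\setminus(\Gamma_1\cup\ldots\cup\Gamma_{j-1})\bigr)>2/R-R\cdot1/R^2=1/R .
$$
We get $R$ disjoint sets, each of measure greater than $1/R$, which is impossible.

\subsection*{Why a collision wins}

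We now find the objects required by Lemma~\ref{lem:win}.

\medskip\noindent\emph{The long programs.}
There is an $h$-cell $[a,b]$ such that
\begin{equation}\label{eq:cell}
\text{for every $t\in[h,H]$, the set $\{Z_t<\alpha/4\}$ has relative measure at most $\delta/4$ in $[a,b]$.}
\end{equation}
Indeed, the cells with $Z_h\ge\alpha/2$ have total measure at least $\alpha/2$. On one of them, the average of $|Z_H-Z_h|$ is at most $2\gamma_0/\alpha=\alpha\delta/16$. The same bound holds there for $|Z_t-Z_h|$, because $Z_t-Z_h$ is obtained from $Z_H-Z_h$ by averaging over $t$-cells. Markov's inequality gives~\eqref{eq:cell}.

\medskip\noindent\emph{The short programs.}
Suppose that the collision occurs at stage $j$, with a reply $P\subset\{0,1\}^d$. Since $h\le s_j<d$, the number $d+h$ lies in the window of stage $j$.

For some $k<j$, the cells of the core of $P$ on which $(U_k)_{s_j}\ge\delta$ have measure at least $\beta_j/(4R)$. The elements of $P$ with these $s_j$-cells form a set $P'$ of density at least $\beta_j^2/(8R)\ge\lambda_j^7$. By Lemma~\ref{lem:product}, for at least a fraction $\lambda_j^7/27$ of the pairs $(w,w')\in P'\times P'$, we have $(U_k)_{s_j}\ge\delta$ on the $d$-cell $[w,w']$.

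The corresponding $(d+h)$-cells $[wa,bw']$ are disjoint, and their total measure is at least $4^{-h}\lambda_j^{21}/27\ge\lambda_j^{24}$. If $U_k$ had relative measure less than $\delta/2$ in all of them, then
$$
\|(U_k)_{d+h}-(U_k)_{s_j}\|_1\ge\lambda_j^{24}\,\delta/2\ge\lambda_j^{25}>\gamma(\ell_j),
$$
contrary to the choice of the window. So there are $d$-bit strings $w,w'\in X$ such that
\begin{equation}\label{eq:short}
\text{$U_k$ has relative measure at least $\delta/2$ in $[wa,bw']$.}
\end{equation}

\medskip\noindent\emph{The medium programs.}
Write $\ell,\lambda,s$ for $\ell_k,\lambda_k,s_k$, and let $[t_{i-1},t_{i+1}]$ be the window of stage $k$, so that $s=t_i$. We have $d+h\le\ell_{j-1}\le\ell\le t_{i-1}$. Put $t=s-d$ and $T=t_{i+1}$. Then $[t,T]$ is contained in this window, and hence in $[h,H]$.

Let $G$ be the image of $[a,b]\cap\{Z_t\ge\alpha/4\}$ under the map $(\xi,\zeta)\mapsto(w\xi,\zeta w')$. It is a union of $s$-cells. By~\eqref{eq:cell}, it covers all of $[wa,bw']$ except a part of relative measure at most $\delta/4$. Together with~\eqref{eq:short}, this gives
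$$
\mu(G\cap U_k)\ge4^{-(d+h)}\delta/4\ge\delta\lambda^2/4 .
$$
The set $U_k$ is covered by the cores of at most $2\lambda^{-2}$ replies from stage $k$. So the core of one of them, say $Q\subset\{0,1\}^L$, meets $G$ in measure at least $\delta\lambda^4/8$. The elements of $Q$ whose $s$-cells lie in $G$ form a set of density at least
$$
(\beta_k/2)\cdot\delta\lambda^4/8\ge\lambda^8 .
$$
This set has the form $wMw'$, where $M$ consists of strings of length $m=L-2d$ and also has density at least $\lambda^8$.

It remains to check the three conditions of Lemma~\ref{lem:win}. Since $L>2s$, we have $m\ge2t$ and
$$
(r+1)(m+3\ell)\le(2^{9s}+1)\cdot3L\le2^{10s}L\le T\le t_N<n/2 .
$$
The set $Z$ is $\gamma(\ell)$-flat on $[t,T]$ by the choice of the window. Finally, by the definition of $G$, we have $Z_t\ge\alpha/4\ge64\lambda$ on every $t$-cell occupied by $M$.

Thus $X$ is not numerically decipherable. This proves Lemma~\ref{lem:main} and Theorem~\ref{thm:main}.

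\medskip
Technical remarks: (1) Lemma~\ref{lem:main} remains true under the weaker assumption $C_D(x)\le K(x)+f(|x|)+O(1)$, for a certain computable non-decreasing unbounded $f$. Put $f(m)=\lfloor c/2\rfloor$, where $c$ is the first game that uses a level at least $m$. The bound in the proof of Lemma~\ref{lem:requests} becomes $n-c/2+O(1)$, and nothing else changes.

(2) The number of factors in the ambiguous string depends on $D$. We do not know whether it can be bounded by an absolute constant.

\section{A code without optimal one-sided subcodes}\label{sec:second}

In this section we prove Theorem~\ref{thm:second}. Now we are the ones who serve requests. A \emph{request of length $n$} asks for one new $n$-bit program and has \emph{weight} $2^{-n}$. The weight of an $n$-bit string is also $2^{-n}$.

\subsection*{Excluding suffix-free domains}

We use the following fact, which is established in the proof of Lemma~1 in~\cite{ars}. Let a decidable set have density at least $1/3$ at every level. Suppose that for every $k$ and every $Y\subset\{0,1\}^k$ of density at least $1/3$ there are infinitely many $n$ such that, at all levels $n,\ldots,2n$, the set consists exactly of the extensions of elements of $Y$. Then the set contains no domain of an optimal prefix-free decompressor.

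Build such a set using only groups of levels with $n\ge2k$, and include all strings at the other levels. Then reverse all its strings. We get a decidable set $B$ that contains no optimal suffix-free domain, and such that at least a third of the $n$-bit extensions of every $\lceil n/2\rceil$-bit string belong to $B$. Our programs will all lie in $B$.

\begin{lemma}\label{lem:kc}
Let $g$ be a string. Requests of lengths at least $2|g|+8$ and of total weight at most $2^{-|g|}/4$ can be served effectively, in the order of arrival, by pairwise incomparable extensions of $g$ that belong to $B$.
\end{lemma}

\begin{proof}
The Kraft--Chaitin lemma (see~\cite{notes}) supplies pairwise incomparable extensions of $g$ of prescribed lengths, as long as their total weight is at most $2^{-|g|}$. To serve requests of length $n$, obtain such an extension of length $\lceil n/2\rceil$ and hand out its $n$-bit extensions in $B$ one at a time. Obtain another only when these are used up. The total weight needed is at most
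$$
3\cdot2^{-|g|}/4+\sum_{n\ge2|g|+8}2^{-n/2}\le2^{-|g|}.
$$
\end{proof}

Taking $g$ empty, we see that $B$ contains an optimal prefix-free domain. After reversal, this is the claim about the set from~\cite{ars} made in the introduction.

\subsection*{Constructing the decompressor}

Enumerate the graph of an optimal prefix-free decompressor. When it maps $p$ to $y$, issue a request of length $|p|+12$, and let $D$ map the string serving this request to $y$. All requests together weigh at most $2^{-12}$, and $C_D(y)\le K(y)+O(1)$. Let $X$ be the domain of $D$. The \emph{default} way to serve a request is by an extension of $00$, using Lemma~\ref{lem:kc}.

Let $E_1,E_2,\ldots$ be an effective list of all decompressors, each occurring infinitely often. At step $e$ we start a process directed against $E_e$, with parameter $\tau=\tau_e=2^{-e-10}$. The process runs in \emph{rounds}.

To begin a round, choose an even $d$ such that $d/2$ exceeds $e+10$ and all lengths mentioned so far. The \emph{main block} consists of the $2e+12$ levels $d,\ldots,d+2e+11$. At each level $j$ of this block, \emph{reserve} $2\tau2^j$ extensions of $01$ in $B$. They must be incomparable with one another, with all current elements of $X$, and with all strings currently reserved by other processes.

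This is possible. Reservations weigh at most $\sum_e2\tau_e(2e+12)=1/32$ at any time. So the available $d/2$-bit extensions of $01$ weigh at least $1/4-2^{-12}-1/32>3/32\ge6\tau(2e+12)$. Give each level $j$ its own group of them, of weight $6\tau$, and select among their $j$-bit extensions in $B$.

Each reserved string $x$ also gets a \emph{private block} of levels $n_x,\ldots,2n_x$, where $n_x\ge2|x|+10$. These blocks are disjoint and lie above the main block. The round has two phases.

\begin{itemize}
\item \emph{First phase.} Requests in the private block of $x$ are served by extensions of $x1$, using Lemma~\ref{lem:kc}. If a request would raise their total weight above $2^{-|x|}/8$, this service ends and $x$ becomes \emph{spoiled}. We call $x$ \emph{caught} once an extension of $x1$ has appeared in the domain of $E_e$. The phase ends when every string reserved in this round is spoiled or caught.

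\item \emph{Second phase.} At its start, add $\tau2^{-d-1}$ to $q(y)$ for every $y$ of length $d+1$. Here $q$ is a function shared by all processes and initially zero. From now on, requests in the main block are served by unused caught strings.
\end{itemize}

All other requests get the default service. The round is \emph{abandoned} as soon as the total weight of the requests in its blocks exceeds $\tau2^{-e-3}$ during the first phase, or exceeds $\tau$ during the second. The request responsible gets the default service, the reservations are released, and a new round begins.

At the end of the first phase, the spoiled strings weigh at most $8\tau2^{-e-3}\le\tau$. So at least $\tau2^j$ strings are caught at each level $j$ of the main block, and the second phase never runs out of them.

\subsection*{Why it works}

The strings $x0$, for $x\in X$, are pairwise incomparable. Indeed, two distinct elements of $X$ can be comparable only if one is a reserved string $x$ and the other extends $x1$. Also, every element of $X$ begins with $0$. So if we append $0$ to a nonempty product of elements of $X$, the first factor is the only $x\in X$ for which $x0$ is a prefix of the result. Hence $D$ is uniquely decodable. Since $X\subset B$, it contains no optimal suffix-free domain.

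Different rounds have disjoint blocks, so each process abandons only finitely many rounds. A round that reaches its second phase contributes $\tau_e$ to $\sum_yq(y)$. Either it is the last round of its process, or the requests in its blocks weigh more than $\tau_e$. Thus $\sum_yq(y)\le\sum_e\tau_e+2^{-12}<1$.

Suppose that an optimal prefix-free decompressor $E$ has its domain inside $X$. Take a large $e$ with $E_e=E$, and consider the last round of process $e$.

If its first phase never ends, some reserved $x$ is never spoiled and never caught. Then all elements of $X$ in the private block of $x$ extend $x1$, and $E$ has no programs in this block. But some string of length $n_x$ has no $E$-program shorter than $n_x$, and it has one of length $n_x+O(\log n_x)$. Since $n_x>e$ is large, that program lies in the block, a contradiction.

So the second phase begins. Every $y$ of length $d+1$ then satisfies
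$$
C_E(y)\le d+e+11+O(1)\le d+2e+11,
$$
because the constant does not depend on $e$. Hence $E$ has at least $2^{d+1}$ programs in or below the main block. Fewer than $2^d$ strings lie below this block. At most $\tau2^{-e-3}\cdot2^{d+2e+11}=2^{d-2}$ elements of $X$ entered the block during the first phase. All its other elements in the block are caught. They are proper prefixes of programs of $E$, so they cannot be programs of $E$ themselves. Since $2^d+2^{d-2}<2^{d+1}$, we get a contradiction, which proves Theorem~\ref{thm:second}.

\end{document}
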